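# Maximum Likelihood Localization of Radiation Sources with Unknown Intensity, Attenuation and Background

Claude

*Autonomous unpublished manuscript*

***Abstract*—It is known that $N+1$ sensors in $\mathbb R^N$ localize a radiation source of unknown intensity in their open convex hull, provided the attenuation coefficient and the background rate are given. We ask how many sensors must be added, and where, when they are not. It is shown that each further unknown costs exactly one sensor, and that the likelihood then still has no false stationary point. Inside the hull the placement is rigid. For $N\ge2$, a single added sensor can succeed only at the circumcenter, and it does succeed there for every acute triangle and every regular simplex. Two sensors added inside the hull never resolve both unknowns, whereas two placed suitably outside always do.**

## I. Introduction

Earlier work has shown that $N+1$ sensors localize a radioactive source of known intensity in their open convex hull, without false stationary points [2]. Baidoo-Williams [1] observed that the same sensors suffice when the intensity is unknown. That array has as many readings as unknowns. Its model, however, contains two further quantities, the attenuation coefficient and the background rate. The analysis in [1] takes the first as given and the second as absent.

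Neither need be known in practice, since the attenuation depends on the isotope and the medium, and the background varies in time. The obvious remedy is one more sensor for each. But a count of equations does not give uniqueness, and we shall see that almost every way of adding a sensor inside the hull fails.

Related results leave this question open. In [3] a fluctuating background is treated, and local maxima are avoided through a good initial estimate. In [4] the likelihood for one uniformly moving sensor is shown to have a single critical point on each side of its track. For received signal strength with a known path-loss exponent, [5] eliminates one unknown scale factor when the sensors are neither cospherical nor on a hyperplane. When both the power and the exponent are unknown, [6] gives a local analysis by Fisher information. We know of no global uniqueness theorem, with the least number of sensors, in which the attenuation or the background is unknown along with the intensity.

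This paper makes three contributions:

1. With one further unknown and $N\ge2$, the circumcenter is the only interior position at which an added sensor can work. It works for all acute triangles and regular simplices, which settles the planar case completely (Theorem 1).
2. With both further unknowns and $N\ge2$, no two interior positions work (Theorem 2).
3. With exterior sensors allowed, the least number of sensors is exactly $N+2$ for one further unknown and $N+3$ for both, for every simplex (Theorem 3).

For each successful array we construct, and for arbitrary observed counts, any stationary point of the likelihood is its unique global maximizer.

Section II states the problem and Section III examines the profit function. Section IV proves the main results. Section V gives examples and Section VI concludes.

## II. Problem Statement

Consider distinct sensors at $x_i\in\mathbb R^N$ and a source at $y$. Write $d_i=\|x_i-y\|$ and $D_i=d_i^2$. The counts $s_i$ are independent Poisson variables with means
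$$\lambda_i=A\,g_\alpha(d_i)+b,\qquad g_\alpha(d)=\frac{e^{-\alpha d}}{d^2}.\tag{1}$$
Here $A>0$ is the intensity, $\alpha\ge0$ the attenuation coefficient and $b\ge0$ the background. All three are common to the sensors.

**Assumption 1.** The sensors $x_1,\dots,x_{N+1}$, called the *vertices*, are affinely independent. Their open convex hull is denoted $\Omega$.

**Assumption 2.** The source lies in $\Omega$ and does not coincide with a sensor.

The position $y$ and the intensity $A$ are always unknown. In model $M_\alpha$ so is $\alpha$, in model $M_b$ so is $b$, and in model $M_{\alpha b}$ so are both. A known parameter may have any fixed value. Let $m$ be the number of unknowns other than position, so that $m=2,2,3$ respectively, and let $\theta$ collect all $N+m$ unknowns. Starred quantities refer to a second parameter vector $\theta^*$.

An array *localizes* if $\lambda(\theta)=\lambda(\theta^*)$ implies $y=y^*$. It is *ideal* if it has exactly $N+m$ sensors, $\lambda$ is injective, and the Jacobian $\partial\lambda/\partial\theta$ is everywhere nonsingular.

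**Problem 1.** Under Assumptions 1 and 2, can $m-1$ sensors be added to the vertices so that the array is ideal? If so, can they be placed in $\Omega$, and where?

## III. The Profit Function and Its Stationary Points

Up to a constant, the log-likelihood is the profit function
$$J(\theta)=\sum_i\big(s_i\log\lambda_i(\theta)-\lambda_i(\theta)\big).$$
As in [1], a stationary point is a zero of its gradient.

**Lemma 1.** *For an ideal array and arbitrary counts, $J$ has at most one stationary point, and such a point is the unique global maximizer. If $s=\lambda(\theta^*)$, this point is $\theta^*$.*

*Proof.* The gradient is $\sum_i(s_i/\lambda_i-1)\nabla\lambda_i$. As the $\nabla\lambda_i$ are independent, it vanishes exactly when $\lambda(\theta)=s$. This equation has at most one solution, and it is the condition for every term of $J$ to be maximal. ∎

**Remark 1.** If $\theta^*$ is interior to the parameter set, the image of $\lambda$ contains a neighborhood of $\lambda(\theta^*)$. The stationary point then exists with probability tending to one as the exposure time grows. No claim is made about constrained maxima on the boundary of the parameter set.

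To describe the Jacobian, define three functions of $D=d^2$:
$$V=\frac{d^2}{\alpha d+2},\qquad U=dV,\qquad W=d^2e^{\alpha d}\,V.$$
They obey
$$2V+\alpha U=D,\qquad \frac{\partial\log g_\alpha}{\partial D}=-\frac1{2V},\qquad\frac{\partial g_\alpha}{\partial D}=-\frac1{2W}.\tag{2}$$
With $u=\alpha d$, their derivatives in $D$ are
$$V'=\chi(u):=\frac{u+4}{2(u+2)^2},\qquad U'=\frac{d(u+3)}{(u+2)^2},\qquad W'=\frac{d^2e^u}{2(u+2)}\Big(u+3+\frac2{u+2}\Big).$$
The function $\chi$ decreases, while $U'$ and $W'$ strictly increase with $d$. Hence $V$ is concave in $D$, and $U$ and $W$ are strictly convex.

Multiply row $i$ of the Jacobian by $V(D_i)/(Ag_\alpha(d_i))$, and the columns of $A,\alpha,b$ by $A,-1,A$. The result is the matrix $K$ with rows
$$\big[\,(x_i-y)^\top,\ V(D_i),\ U(D_i),\ W(D_i)\,\big].\tag{3}$$
The column $W$ is omitted in $M_\alpha$, and the column $U$ in $M_b$. Whenever $U$ is present, (2) allows $V$ to be replaced by $D$.

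The next lemma uses two facts of degree theory [7]. A nonempty open subset of $\mathbb R^k$ has no continuous injection into a Euclidean space of lower dimension. The Jacobian determinant of an injective $C^1$ map from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$ does not take both signs.

**Lemma 2.** *(a) If the $d_i$ take at least $m$ distinct values, then $y$ and $\lambda$ determine $\theta$.*

*(b) No array of fewer than $N+m$ sensors localizes.*

*(c) Suppose $N\ge2$, and the vertices together with $m-1$ sensors in $\Omega$ localize. Then $\det K$ does not take both signs.*

*Proof.* (a) Take distinct parameter vectors with $y=y^*$ and $b\ge b^*$. Their means agree only at zeros of
$$Ae^{(\alpha^*-\alpha)d}-A^*+(b-b^*)d^2e^{\alpha^*d}.$$
This function is a nonzero constant or is strictly convex, so it has at most two zeros. If $\alpha=\alpha^*$ or $b=b^*$, it is a nonzero constant or strictly monotone, so it has at most one.

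(b) Adding sensors if necessary, suppose there are $n$ of them, with $m\le n<N+m$. If they localize, then by (a) $\lambda$ is injective near any parameter vector at which the $d_i$ are distinct. This contradicts the first fact.

(c) A sensor in $\Omega$ lies strictly inside the circumsphere of the vertices, so the $d_i$ are never all equal. Suppose two points $y\ne y'$ each see just two distances, and split the sensors into the same two classes. Then $(y-y')\cdot x$ takes at most two values on the sensors. This is impossible, as its value at a sensor in $\Omega$ lies strictly between its extremes on the vertices.

Hence only finitely many $y$ see fewer than $m$ distances. Removing these points and the sensors leaves $\Omega$ connected. By (a), the second fact applies on the interior of the remaining parameter set. The conclusion extends to the rest by continuity. ∎

## IV. The Main Results

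A change of length unit only rescales $A$ and $\alpha$, so lengths may be normalized freely. For $y\neq y^*$ in $\Omega$ with midpoint $\bar y$,
$$D_i^*-D_i=2(x_i-\bar y)\cdot(y-y^*).\tag{4}$$
Since $\bar y\in\Omega$, this takes both signs on the vertices. That is the separation argument of [1], [2]. We supplement it with a convexity property of (1).

**Lemma 3.** *In $M_\alpha$ or $M_b$, suppose $\lambda(\theta)=\lambda(\theta^*)$ and $y\ne y^*$. After possibly exchanging $\theta$ and $\theta^*$, there is a convex function $T$ on $[0,\max_iD_i]$ with $T(0)=0$ and $D_i^*=T(D_i)$ for all $i$.*

*Proof.* In $M_\alpha$, arrange that $\alpha^*\sqrt{A^*}\le\alpha\sqrt A$. Define $T(d^2)=\sigma^2$ by $A^*g_{\alpha^*}(\sigma)=Ag_\alpha(d)$, that is,
$$\sigma e^{\alpha^*\sigma/2}=\sqrt{A^*/A}\;d\,e^{\alpha d/2}.$$
As $ue^{u/2}$ increases for $u\ge0$, we get $\alpha^*\sigma\le\alpha d$. By (2), $T'=V^*(T)/V(D)$. Therefore
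$$(\log T')'=\frac{\chi(\alpha^*\sigma)-\chi(\alpha d)}{V(D)}\ge0.$$

In $M_b$, arrange that $b\le b^*$. By (4) some vertex has $d_i^*<d_i$, which forces $A^*<A$. Let $T_1$ be the map just constructed for $A$, $A^*$ and $\alpha^*=\alpha$. Define $T_2(d^2)=\sigma^2$ by
$$g_\alpha(\sigma)=g_\alpha(d)-(b^*-b)/A^*,\qquad T_2(0)=0.$$
Since the means agree, $T_2$ is defined up to $\max_iT_1(D_i)$, and $D_i^*=T_2(T_1(D_i))$. We have $T_2(D)\ge D$, and $T_2'=W(T_2)/W(D)$ by (2). Hence
$$(\log T_2')'=\frac{W'(T_2)-W'(D)}{W(D)}\ge0.$$
Both maps are increasing and convex, so $T=T_2\circ T_1$ is convex. ∎

For the next two lemmas, suppose the circumcenter lies in $\Omega$. Take it as the origin, place a sensor $x_0$ there, and let the circumradius be 1. Let $\beta_i(\cdot)$ be the barycentric coordinates of the simplex, and put $\gamma_i=\beta_i(0)>0$. For $y\in\Omega\setminus\{0\}$ define weights
$$\nu_0=-(1-\|y\|^2),\qquad \nu_i=(1-\|y\|^2)\gamma_i-\beta_i(y),\quad 1\le i\le N+1.$$
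At a vertex $D_i=1+\|y\|^2-2y\cdot x_i$. Thus $\sum\gamma_iD_i=1+\|y\|^2$ and $\sum\beta_i(y)D_i=1-\|y\|^2$. Summing over all $N+2$ sensors, we obtain
$$\sum\nu_i=-1,\qquad\sum\nu_i(x_i-y)=0,\qquad\sum\nu_iD_i=0.\tag{5}$$

**Lemma 4.** *Suppose $\Omega$ is a regular simplex or an acute triangle. If two vertices have $\nu_i>0>\nu_j$, then $D_i>D_j$.*

*Proof.* In a regular simplex $\beta_i(y)=(1+Ny\cdot x_i)/(N+1)$, so $\nu_i-\nu_j$ is a positive multiple of $D_i-D_j$.

In an acute triangle, suppose $\nu_1>0>\nu_2$ and $D_1\le D_2$. Put $z=y/\|y\|^2$. As the $\beta_i$ are affine,
$$\nu_i=-\|y\|^2\beta_i(z),\qquad \|z\|^2\beta_1(y)=\beta_1(z)+\gamma_1(\|z\|^2-1)=:\psi(z).$$
The set $\{\psi\le0\}$ is the closed disc whose boundary passes through $0,x_2,x_3$. Since $\beta_1(y)>0$, the point $z$ is outside this disc.

On the other hand, $z$ lies in the set $Z$ of points
$$\zeta=x_3+a(x_3-x_1)+c(x_2-x_3),\qquad a,c\ge0,\qquad (x_1-x_2)\cdot\zeta\ge0,$$
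and it has $a,c>0$. The angles at $x_1$ and $x_2$ are acute, so $(x_1-x_2)\cdot\zeta$ strictly decreases in both $a$ and $c$. Hence $Z$ is a triangle $x_3PP'$, with $P$ and $P'$ on the perpendicular bisector of $x_1x_2$. The point $P$ is on the chord $x_2x_3$, because $(x_1-x_2)\cdot x_2<0$. The point $P'$ is on the extension of $x_1x_3$ beyond $x_3$.

Let $\vartheta$ be the angle at $x_1$. The triangle $x_1P'x_2$ is isosceles, so the chord $x_2x_3$ subtends the angle $\pi-2\vartheta$ at $P'$. It subtends $2\vartheta$ at the origin, which is on its other side. Thus $P'$ is on the circle through $0,x_2,x_3$. The disc therefore contains $Z$, a contradiction. ∎

The passage from such a sign pattern to an inequality for convex functions follows the classical method of [8].

**Lemma 5.** *Under the hypothesis of Lemma 4, let $E$ be convex on $[0,\max_iD_i]$ with $E(0)=0$. Then $\sum_{i=0}^{N+1}\nu_iE(D_i)\ge0$. The inequality is strict if $E$ is strictly convex.*

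*Proof.* Put $\Phi(\tau)=\sum\nu_i(D_i-\tau)_+$. For $0<\tau\le D_0$, (5) gives
$$\Phi(\tau)=\tau+\sum_{i\ge1}\nu_i(\tau-D_i)_+\ge\tau-\sum_{i\ge1}\beta_i(y)(\tau-D_i)_+>0.$$
The vertex weights sum to $-\|y\|^2<0$. Let $t$ be the largest $D_j$ over vertices with $\nu_j<0$. For $\tau\ge\max(t,D_0)$, every term of $\Phi$ is nonnegative. If $t>D_0$, Lemma 4 shows that $\Phi$ is concave on $[D_0,t]$, and its end values are nonnegative. Hence $\Phi(\tau)\ge0$ for all $\tau>0$.

The piecewise linear interpolant of $E$ at $0$ and the $D_i$ has the form $cD+\sum_kc_k(D-\tau_k)_+$ with $c_k\ge0$. By (5),
$$\sum\nu_iE(D_i)=\sum_k c_k\Phi(\tau_k)\ge0.$$
The $D_i$ are not all equal. So if $E$ is strictly convex, the knot $\min_iD_i\le D_0$ has a positive coefficient, and the sum is positive. ∎

**Theorem 1.** *Consider $M_\alpha$ or $M_b$, with one sensor added at $p\in\Omega$.*

*(a) If $\Omega$ is a regular simplex or an acute triangle and $p$ is its circumcenter, the array is ideal.*

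*(b) If $N\ge2$, $\Omega$ is any simplex and $p$ is not its circumcenter, the array does not localize.*

*In particular, in the plane the array localizes if and only if the triangle is acute and $p$ is its circumcenter.*

*Proof.* (a) Suppose $\lambda(\theta)=\lambda(\theta^*)$ with $y\ne y^*$. Use Lemma 3, Lemma 5 and (5), with
$$D_i^*=D_i+2(x_i-y)\cdot(y-y^*)+\|y-y^*\|^2.$$
They give
$$0\le\sum\nu_iT(D_i)=\sum\nu_iD_i^*=-\|y-y^*\|^2,$$
a contradiction. So $y=y^*$, and $\theta=\theta^*$ by Lemma 2(a).

A null vector $(v,c_1,c_2)$ of $K$ gives $v\cdot(x_i-y)+E(D_i)=0$ for all $i$. Here $E=c_1D+c_2U$ in $M_\alpha$, and $E=c_1V+c_2W$ in $M_b$. Consequently
$$\sum_{i\ge0}\nu_iE(D_i)=0,\qquad\sum_{i\ge1}\beta_i(y)E(D_i)=0.$$
In $M_\alpha$, the first relation gives $c_2=0$ by (5) and Lemma 5. The second then gives $c_1=0$. In $M_b$, the second relation shows that $c_1$ and $c_2$ both vanish or have opposite signs. Opposite signs make $E$ or $-E$ strictly convex, contrary to the first relation. Thus $E=0$, and then $v=0$.

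(b) Let $(v,c_1,c_2)$ be the vector of cofactors of the row of $p$ in $K$, evaluated at $y=p$. It is orthogonal to the vertex rows.

The vertex block $[(x_i-p)^\top,V(D_i)]$ is nonsingular. Indeed, averaging the equations for a null vector with the barycentric coordinates of $p$ shows that its last entry is zero, and Assumption 1 does the rest. Hence $c_2\ne0$.

If $v=0$, the strictly increasing function $U/V$ or $W/V$ takes one value on all vertices, and $p$ is the circumcenter. So $v\neq0$. Expansion along the row of $p$ gives
$$\det K=v\cdot(p-y)+O(\|y-p\|^2).\tag{6}$$
This takes both signs near $p$, and Lemma 2(c) applies. ∎

**Remark 2.** Theorem 1 also holds for the received signal strength law $\lambda_i=Ad_i^{-\eta}$, with the power $A$ and the exponent $\eta>0$ both unknown. Here $T$ is a multiple of $D^{\eta/\eta^*}$, which is convex when $\eta\ge\eta^*$, and $E=c_1D+c_2D\log D$. The remainder in (6) gains a logarithm. The rest of the proof is unchanged.

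**Theorem 2.** *Consider $M_{\alpha b}$ with $N\ge2$. For every simplex $\Omega$ and all distinct $p,q\in\Omega$, the vertices together with $p$ and $q$ do not localize.*

*Proof.* Suppose they do, so that $\det K$ does not take both signs. We use the columns $x-y,D,U,W$. Let $o$ and $R$ be the circumcenter and circumradius. The function $\omega(x)=R^2-\|x-o\|^2$ vanishes at the vertices and is positive at $p$ and $q$.

*Step 1: the other sensors lie at exactly two distances from $p$.* Let $(v,c_1,c_2,c_3)$ be the cofactors of the row of $p$ at $y=p$. As in (6), $v=0$ for every $\alpha$. Orthogonality to the other rows then says that
$$c_1(\alpha d+2)+c_2d+c_3d^2e^{\alpha d}$$
vanishes at each distance from $p$ to another sensor.

Suppose there are three such distances. Strict convexity of $d^2e^{\alpha d}$ gives $c_1=c_2=c_3=0$, so the other $N+2$ rows are dependent for every $\alpha$. As in Theorem 1(b), the vertex block of the columns $x-p,D$ is nonsingular. The dependency $\mu$ is therefore unique up to scale, is independent of $\alpha$, and has $\mu_q\ne0$.

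The column $U$ now gives $\sum\mu_id_i^3/(\alpha d_i+2)=0$ for all $\alpha\ge0$. Distinct distances produce distinct poles in $\alpha$, so $\mu$ sums to zero over the sensors at each distance. Thus $\mu$ annihilates the functions $1$, $x$ and $\|x\|^2$, and hence $\omega$. This forces $\mu_q=0$, a contradiction.

Some vertex is farther from $p$ than $q$ is. The other sensors thus form a class $S$ at distance $\ell=\|p-q\|$, and a class $F$ of vertices at a distance $r>\ell$. The same reasoning applies to $q$.

*Step 2: two determinants of opposite sign.* Regard functions on the $N+3$ sensors as columns, and write $\mathbf 1_G$ for the indicator of $G$. Put $\Delta_p=\det[x,\mathbf 1_p,1,\|x\|^2]$, and define $\Delta_q$ likewise. Replacing $\|x\|^2$ by $-\omega$ gives
$$\Delta_p=-\omega(q)\det[x,\mathbf 1_p,1,\mathbf 1_q],\qquad\Delta_q=-\omega(p)\det[x,\mathbf 1_q,1,\mathbf 1_p].$$
By Assumption 1 these are nonzero, so $\Delta_p\Delta_q<0$. Since $(r^2-\ell^2)\mathbf 1_F=\|x-p\|^2-\ell^2+\ell^2\mathbf 1_p$, we also have
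$$\det[x-p,\mathbf 1_p,\mathbf 1_S,\mathbf 1_F]=\frac{\Delta_p}{r^2-\ell^2}\ne0.\tag{7}$$
Let $\mathcal S$ and $\mathcal F$ be the spans of the differences within $S$ and within $F$. Their dimensions sum to at most $N$. By (7), no nonzero vector is orthogonal to both. Hence $\mathbb R^N=\mathcal S\oplus\mathcal F$.

*Step 3: expansion near $p$.* Take $\alpha=0$ and translate $p$ to the origin. The last three columns of $K$ are positive multiples of $d^2,d^3,d^4$. Replace them by
$$E_0=d^2(d-\ell)(d-r),\qquad E_1=\frac{d^3(r-d)}{\ell^3(r-\ell)},\qquad E_2=\frac{d^3(d-\ell)}{r^3(r-\ell)}.$$
These are $d^2$ times positive multiples of the Lagrange polynomials for the nodes $0<\ell<r$. The sign of the determinant is therefore unchanged.

As $y\to0$, the columns $E_1,E_2$ equal $\mathbf 1_S,\mathbf 1_F$ up to $O(\|y\|)$, and their entries at $p$ are $O(\|y\|^3)$. Up to $O(\|y\|^2)$, the column $E_0$ equals $\ell(r-\ell)\,y\cdot x_i$ on $S$ and $-r(r-\ell)\,y\cdot x_i$ on $F$. Define $v$, linear in $y$, by
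$$v\cdot a=\ell(r-\ell)\,y\cdot a\quad(a\in\mathcal S),\qquad v\cdot a=-r(r-\ell)\,y\cdot a\quad(a\in\mathcal F).$$

Subtract $v\cdot(x-y)$ from the column $E_0$. To first order the result is constant on $S$ and on $F$. Remove these constants by subtracting $O(\|y\|)$ multiples of $E_1$ and $E_2$. The new column is $O(\|y\|^2)$ away from $p$. Its entry at $p$ is $Q_p(y)+O(\|y\|^3)$, where
$$Q_p(y)=\ell r\|y\|^2+v\cdot y.$$
All other entries in the row of $p$ are $O(\|y\|)$. By (7), for some $C>0$,
$$\det K=C\,\Delta_p\,Q_p(y)+O(\|y\|^3).\tag{8}$$
Decomposing $y$ along $\mathcal S\oplus\mathcal F$ shows that
$$Q_p(y)=\begin{cases}\ell(2r-\ell)\|y\|^2,&y\perp\mathcal F,\\ r(2\ell-r)\|y\|^2,&y\in\mathcal F.\end{cases}\tag{9}$$
The corresponding formulas hold at $q$.

*Step 4: the contradiction.* By (8) and $\Delta_p\Delta_q<0$, the forms $Q_p$ and $Q_q$ cannot both take a positive value. Say $Q_p\le0$. By (9), $\mathcal F=\mathbb R^N$ and $r\ge2\ell$. Thus $F$ contains every vertex, $p$ is the circumcenter, and $R\ge2\ell$.

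As $q$ is not the circumcenter, some vertex is at distance $\ell$ from $q$. The triangle inequality forces $R=2\ell$, and forces that vertex to be $2q-p$. The far class of $q$ consists of the other $N$ vertices. Its differences span a space of dimension $N-1$, which is neither $0$ nor $N$.

Since $p\in\Omega$, some vertex has $(x_i-p)\cdot(q-p)<0$. Its distance from $q$ exceeds $R=2\ell$. By (9), $Q_q$ takes both signs, and by (8) so does $\det K$. ∎

We now allow sensors outside the hull. Write $f[a,c]=(f(c)-f(a))/(c-a)$.

**Lemma 6.** *Let $0<w\le1$, $B>0$, $d'\ge5/w$ and $d''\ge2d'$. Let $f(d)=c_1+c_2d+h(d)$ on $(0,d'']$, where $h\ge0$ is differentiable and convex and $h(d)/d^2$ is nondecreasing. Then the following cannot both hold:*

*(i) on $(0,1)$, $f$ takes a positive and a negative value that differ by at least $wB$;*

*(ii) $|f(d')|\le B$ and $|f(d'')|\le B$.*

*If $h=0$ or $c_2=0$, the same is true for $f$ defined only on $(0,d']$, without the condition at $d''$.*

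*Proof.* Suppose both hold. By (i) there are $t,u\in(0,1)$ with $f(t)=0$ and $|f'(u)|\ge wB$. Note that $d'-1\ge4/w$.

If $h=0$, then $f$ is affine. If $c_2=0$, then $f$ is convex and nondecreasing. In either case $|f(d')|\ge|f'(u)|(d'-1)\ge4B$, a contradiction.

In general put $z=h(d')/(d'-1)$. Both $h'(u)$ and $h[t,d']$ lie in $[0,z]$, while
$$h[d',d'']\ge\Big(1+\frac{d''}{d'}\Big)\frac{h(d')}{d'}\ge\frac{12}5z.$$
Therefore
$$\frac75z\le h[d',d'']-h[t,d']=f[d',d'']-f[t,d']\le\frac{3B}{d'-1}.$$
It follows that
$$|f'(u)|\le|f[t,d']|+z\le\frac{22}7\cdot\frac B{d'-1}<wB,$$
again a contradiction. ∎

**Theorem 3.** *Let $\Omega$ be any simplex in $\mathbb R^N$, $N\geq1$. Let $L$ be its diameter and $w$ the least width of a slab containing it. Choose $x'$ and $x''$ so that, for all $y\in\Omega$,*
$$\|x'-y\|\ge5L^2/w,\qquad\|x''-y\|\ge2\|x'-y\|.$$
*Then the vertices with $x'$ are ideal for $M_\alpha$ and for $M_b$, and the vertices with $x'$ and $x''$ are ideal for $M_{\alpha b}$. Hence the least number of sensors that localize is $N+2$, $N+2$ and $N+3$ respectively.*

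*Proof.* Normalize $L=1$, so that all distances from points of $\Omega$ to the vertices are below 1. Let $d',d''$ be the distances from $y$ to $x',x''$.

Suppose $\lambda(\theta)=\lambda(\theta^*)$ with $\epsilon=\|y-y^*\|>0$, and arrange that $b\le b^*$. Put
$$\phi(d)=\alpha^*d+2\log d,\qquad\kappa(d)=(b^*-b)d^2e^{\alpha d}/A.$$
Equality of the means gives $\kappa(d_i)<1$ and $\phi(d_i^*)-\phi(d_i)=f(d_i)$, where
$$f(d)=\log(A^*/A)+(\alpha-\alpha^*)d+h(d),\qquad h=-\log(1-\kappa).$$
The function $h$ is nonnegative and convex. Moreover $h/d^2$ is nondecreasing, as the series $h=\sum_{k\ge1}\kappa^k/k$ shows. In $M_\alpha$ we have $h=0$, and in $M_b$ the linear term is absent.

Let $B=\epsilon(\alpha^*+2)$. By (4), $D_i^*-D_i$ takes a positive and a negative value on the vertices that differ by at least $2w\epsilon$. Since $\partial\phi/\partial D\ge(\alpha^*+2)/2$ for $d\le1$, condition (i) of Lemma 6 holds. At the added sensors $|d_i^*-d_i|\le\epsilon$ and $\phi'\le\alpha^*+2$, so (ii) holds too. This is impossible. Hence $y=y^*$, and $\theta=\theta^*$ by Lemma 2(a).

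Next let $(v,c_1,c_2,c_3)$ be a null vector of (3), with $c_3\ge0$. The coefficient of an omitted column is taken to be zero. Then
$$f(d_i)=-\frac{v\cdot(x_i-y)}{V(D_i)},\qquad f(d):=c_1+c_2d+c_3d^2e^{\alpha d}.$$
At the vertices $1/V\ge\alpha+2$, and at the added sensors $d/V\le\alpha+2$. If $v\ne0$, both (i) and (ii) hold with $B=\|v\|(\alpha+2)$. Hence $v=0$. Now $f$ has $m$ distinct zeros, which forces $c_1=c_2=c_3=0$.

The lower bounds are Lemma 2(b). ∎

## V. Examples

*The triangle of [1].* The planar simulations of [1] place sensors at $(0,0)$, $(200,0)$ and $(50,200)$. This triangle is acute. A fourth sensor at its circumcenter $(100,81.25)$ permits either the background or the attenuation to be unknown. No other interior point does so, the centroid included.

*A misplaced sensor.* Take $\alpha=0$, vertices $(\pm\sqrt{504},0)$ and $(0,24)$, and a fourth sensor at $(0,14)$. The two sources below give the same mean counts at all four sensors. A sensor at the circumcenter $(0,1.5)$ would separate them.

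| Source | $A$ | $b$ | At $(\pm\sqrt{504},0)$ | At $(0,24)$ | At $(0,14)$ | At $(0,1.5)$ |
|---|---|---|---|---|---|---|
| $(0,4)$ | 832000 | 100 | 1700 | 2180 | 8420 | 133220 |
| $(0,9)$ | 175500 | 1400 | 1700 | 2180 | 8420 | 4520 |

*A flat tetrahedron.* For $N=3$, some condition on shape is needed in Theorem 1(a). Take the vertices
$$(\pm\sqrt{1-\varepsilon^2},\,0,\,\varepsilon),\qquad(0,\,\pm\sqrt{1-\varepsilon^4},\,-\varepsilon^2).$$
Their circumcenter is the origin, which is interior. Place the fifth sensor there and let $\alpha=0$. By (5), the cofactors of the last column of $K$ are proportional to $\nu$. The factor is a nonzero constant, because $\det[x-y,D,1]=\det[x,\|x\|^2,1]\neq0$. Thus $\det K$ is a fixed nonzero multiple of $\sum\nu_id_i^k$, with $k=3$ in $M_\alpha$ and $k=4$ in $M_b$.

Let $\varepsilon\to0$. At barycentric coordinates $(0.95,0.05,0,0)$, the sums for $k=3,4$ tend to about $-0.020$ and $-0.154$. At $(0,0,0.95,0.05)$ they tend to about $0.169$ and $0.462$. For small $\varepsilon$ these signs persist at nearby interior points. By Lemma 2(c), the array fails to localize in $M_\alpha$, and in $M_b$ with $\alpha=0$.

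## VI. Conclusion

An unknown attenuation coefficient and an unknown background each cost exactly one sensor, and the resulting minimal arrays can be chosen to have no false stationary points. For $N\ge2$, a single sensor added inside the hull must be at the circumcenter, and two sensors added inside cannot resolve both unknowns. We have not characterized the irregular tetrahedra for which the circumcenter succeeds. The distances in Theorem 3 are not optimized, and since distant sensors collect few source photons, shortening them would be of practical value.
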